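# Shear layers and non-Gaussian tails for stochastic third-grade fluids with additive noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the third-grade fluid equations on $\mathbb T^2$ with spatially regular additive noise and a control in $L^\infty(\Omega;L^2(0,T;\mathbb H^1))$. The global-in-time control theory of Kinra and Cipriano rests on the assertion that $\int_0^T\|v\|_{\mathbb H^3}^2\,dt$ has exponential moments of every order. We show that it has none, for any initial datum and any such control, once the range of the noise coefficient contains a Fourier mode. The reason is a lower bound $\exp(-CR^{16/9})$ for the tail of $\|v\|_{L^2(0,T;\mathbb H^3)}$, produced by thin shear layers. For an uncontrolled fluid that starts at rest and is driven by the single mode $(\cos x_2,0)$, the exact tail exponent is $4/3$, and the asserted estimate holds with $\mathbb H^\sigma$ in place of $\mathbb H^3$ if and only if $\sigma<5/2$. Conversely, for every noise and control considered, the estimate holds in $\mathbb H^{2+\varepsilon}$ for an absolute constant $\varepsilon>0$, and the $\mathbb H^3$-norm has a stretched exponential moment.

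**Keywords:** Stochastic third-grade fluids; exponential integrability; tail estimates; shear layers; optimal control.

**Mathematics Subject Classification:** 35R60, 60H15, 76A05, 35B45, 49K20.

## 1 Introduction

The apparent viscosity of a third-grade fluid grows quadratically with the rate of strain [7]. One might therefore expect large fluctuations of such a fluid to be at least as rare as those of a Gaussian noise that drives it. The additional viscosity, however, disappears wherever the strain vanishes. We show that this degeneracy gives high Sobolev norms heavier than Gaussian tails.

Let $\nu,\alpha_1,\beta>0$ and $\alpha_2\in\mathbb R$, and write $A(v)=\nabla v+\nabla v^T$ and $\Upsilon v=v-\alpha_1\Delta v$. On the two-dimensional torus we study

$$
\begin{aligned}
&d\Upsilon v+\Big\{-\nu\Delta v+(v\cdot\nabla)\Upsilon v+\sum_{j}(\Upsilon v)_j\nabla v_j-(\alpha_1+\alpha_2)\operatorname{div}A(v)^2-\beta\operatorname{div}\big(|A(v)|^2A(v)\big)\Big\}dt\\
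&\qquad=(-\nabla p+f)\,dt+dW,\qquad \operatorname{div}v=0,\qquad v(0)=v_0,
\end{aligned}\tag{1.1}
$$

where $W$ is a Wiener process with covariance $GG^*$ and $f$ is a control.

Kinra and Cipriano [10] treat the velocity tracking problem for (1.1) on a prescribed time interval. Their moment bounds for the linearized and adjoint states, and their proof of Gâteaux differentiability, use the estimate

$$
\mathbb E\exp\Big\{\hat c\int_0^T\|v(t)\|_{\mathbb H^3}^2\,dt\Big\}<\infty\qquad\text{for every }\hat c>0,\tag{1.2}
$$

stated in [10, (1.5) and Theorem 3.2]. We ask how much exponential integrability the state really has. The noise and the initial datum are as in [10], and the control is almost surely bounded in $L^2(0,T;\mathbb H^1)$ by a constant. The answer has three parts.

i) If the range of $G$ contains a Fourier mode, the expectation in (1.2) is infinite for **every** $\hat c>0$ (Theorem 2.2). This covers every nonzero spatially homogeneous noise allowed in [10], however small and smooth, and all values of the material constants.

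ii) The exponents can be determined exactly when $f=0$, $v_0=0$ and the noise consists of the mode $(\cos x_2,0)$. The largest exponentially integrable power of $\|v\|_{L^2(0,T;\mathbb H^3)}$ is then $4/3$, and the critical Sobolev index for (1.2) is $5/2$ (Theorem 2.3). No estimate valid for all the data of [10] can go beyond these two numbers.

iii) For all the data under consideration, (1.2) holds with $\mathbb H^{2+\varepsilon}$ in place of $\mathbb H^3$, and the tail of the $\mathbb H^3$-norm is at most $C\exp(-cR^{3\varepsilon})$. Here $\varepsilon>0$ is a small absolute constant (Theorem 2.4).

The mechanism can be described heuristically. Under the force $-\mu(\cos x_2,0)$, a steady shear flow with shear rate $w(x_2)$ satisfies $\nu w+2\beta w^3=\mu\sin x_2$. For large $\mu$, the profile $w$ is a cube root, except in strips of width $1/\mu$ across which it varies by order one. The squared $\mathbb H^3$-norm of the flow is then of order $\mu^3$, while the noise imitates this force with probability $e^{-C\mu^2}$.

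The difficulty is that the other modes of the noise, the initial datum and the control all push fluid across the strips. A stability estimate with a constant exponentially large in $\mu$ cannot handle this. We use a weighted relative energy whose estimates are uniform in $\mu$ and which forgets the initial datum.

The gap in the proof of (1.2) is in [10, Subsection 3.1.6]. A parameter $\varepsilon_*$ is first chosen small in terms of the noise path, and is then taken independent of that path. This would give a deterministic $\mathbb H^3$-bound for the difference between $v$ and an Ornstein–Uhlenbeck process, which Theorem 2.2 excludes. Pathwise well-posedness does not require the uniform choice.

We now describe related work. Global $\mathbb H^2$-solutions were constructed in [5] for the deterministic equations and in [6] for the stochastic ones. Propagation of $\mathbb H^3$-regularity in two dimensions goes back to Busuioc [4], whose method is the one followed in [10]. For multiplicative noise, $\mathbb H^3$-solutions and optimal controls were obtained up to a stopping time in [14, 15]. We know of no earlier lower bound for the tail of a Sobolev norm of (1.1).

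Several of our tools are borrowed. The cube-root profile is the classical example limiting the regularity of the $p$-Laplacian, here with $p=4$; see [1]. The relative energy computation starts from the uniqueness argument of [5]. Cameron–Martin shifts give non-Gaussian lower tails for rough differential equations in [2], and deducing upper tails from Borell's inequality [3] follows [8].

The paper is organized as follows. Section 2 contains the notation, a small ball estimate and the main results. In Section 3 we construct the shear layers and prove the lower bounds. Section 4 shows that the exponents $4/3$ and $5/2$ are attained. Section 5 gives the upper bounds for general noise, and Section 6 returns to the control problem.

## 2 Notation and auxiliary results

### 2.1 Function spaces

We take $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$. Other periods reduce to this one, because the dilation $v\mapsto\kappa v(\cdot/\kappa)$, applied also to $f$ and $W$, preserves (1.1) and multiplies the material constants by $\kappa^2$.

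Put $\alpha=\alpha_1$ and $\Lambda=(-\Delta)^{1/2}$. We write $\|\cdot\|_p$ for the $L^p$-norm, $(\cdot,\cdot)$ for the $L^2$-product, and $\|u\|_{\mathbb H^\sigma}=\|\Lambda^\sigma u\|_2$ for scalar, vector or matrix functions. The space $\mathbb H^\sigma$ consists of the divergence-free, mean-zero fields for which this norm is finite, and $\mathcal P$ is the orthogonal projection onto $\mathbb H^0$. For such fields,

$$\operatorname{div}A(u)=\Delta u,\qquad \|A(u)\|_{\mathbb H^\sigma}=\sqrt2\,\|u\|_{\mathbb H^{\sigma+1}}.$$

We set $u^\perp=(-u_2,u_1)$, $\delta_hu=u(\cdot+h)-u$ and $\delta_h^2u=\delta_hu+\delta_{-h}u$. The positive constants $c,C$ may change from line to line.

### 2.2 Nonlinear operators

For $a$ in a Euclidean space, such as the space of $2\times2$ matrices, let

$$\tau(a)=|a|^2a,\qquad V(a)=|a|a,\qquad S(a)=\nu a+\beta\tau(a).$$

We use the elementary inequalities

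$$(\tau(a+h)-\tau(a))\cdot h\ge c(|a|^2+|h|^2)|h|^2,\qquad \tau'(a)h\cdot h\ge|a|^2|h|^2,\tag{2.1}$$

$$
\begin{gathered}
|V(a)-V(b)|\ge c(|a|+|b|)|a-b|,\qquad |a||h|\le|V'(a)h|\le2|a||h|,\\
|V(a+h)-V(a)-V'(a)h|\le C|h|^2.
\end{gathered}\tag{2.2}
$$

Since $A(v)$ is symmetric and trace-free, $A(v)^2=\frac12|A(v)|^2I$, and its divergence is a gradient. With $q(v)=\operatorname{curl}\Upsilon v$, system (1.1) becomes

$$d\Upsilon v+\mathcal P\big[q(v)v^\perp-\operatorname{div}S(A(v))\big]dt=\mathcal Pf\,dt+dW.\tag{2.3}$$

For divergence-free fields define $B(u,y,\phi)=(q(u)y^\perp,\phi)$, so that $B(u,\phi,\phi)=0$. Put $\zeta=(\phi\cdot\nabla)y-(y\cdot\nabla)\phi$. Integration by parts and the product rule give

$$
\begin{gathered}
B(u,y,\phi)=(\Upsilon u,\zeta)=(u,\zeta)+\tfrac\alpha2(A(u),A(\zeta)),\\
A(\zeta)=(\phi\cdot\nabla)A(y)-(y\cdot\nabla)A(\phi)+O(|\nabla y||\nabla\phi|).
\end{gathered}\tag{2.4}
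$$

When $u=\phi=U$, the two terms containing $y\cdot\nabla$ integrate to zero. Hence

$$|B(U,y,U)|\le C\int\Big(|U|^2|\nabla y|+|A(U)||\nabla U||\nabla y|+|A(U)|\,|(U\cdot\nabla)A(y)|\Big)dx.\tag{2.5}$$

By Sobolev embedding, for every $\sigma>2$,

$$|B(U,y,U)|\le C_\sigma\|y\|_{\mathbb H^\sigma}\|U\|_{\mathbb H^1}^2.\tag{2.6}$$

### 2.3 The noise and the state equation

We fix $T>0$ and make the following assumption.

**(A)** The operator $G$ is Hilbert–Schmidt from a Hilbert space $\mathbb U$ into $\mathbb H^r$ for some $r>2$. The datum $v_0\in\mathbb H^3$ is deterministic. The control $f$ is progressively measurable, and $\|f\|_{L^2(0,T;\mathbb H^1)}\le F$ almost surely for a constant $F$.

The condition on $G$ is the trace condition of [10], with $r=3-2\gamma$. The pathwise construction in [10, Section 3] gives an adapted solution $v$ of (2.3) with paths in $C([0,T];\mathbb H^2)\cap L^\infty(0,T;\mathbb H^3)$; see also Remark 5.3. The solution is pathwise unique by (2.1), (2.6) and Gronwall's lemma.

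**Lemma 2.1.** *Let $G$ be as in (A), and let $e$ belong to the range of $G$. For all $t_0\ge0$ and $t_1,\mu,\eta>0$,*

$$\mathbb P\Big(\sup_{0\le t\le t_1}\|W(t_0+t)-W(t_0)+\mu te\|_{\mathbb H^1}\le\eta\Big)\ge\exp\{-Ct_1(\mu^2+\eta^{-2})\},$$

*where $C$ depends only on $G$ and $e$.*

*Proof.* We may take $t_0=0$. The inclusion $\mathbb H^r\subset\mathbb H^1$ is Hilbert–Schmidt because $r>2$. Thus $G:\mathbb U\to\mathbb H^1$ is of trace class. Let $\gamma_j$ be its nonzero singular values and $\Sigma=\sum\gamma_j$. Then $W=\sum\gamma_jb_j\phi_j$, with independent standard Brownian motions $b_j$ and $(\phi_j)$ orthonormal in $\mathbb H^1$.

Stop the martingale $e^{\pi^2t/(8x^2)}\cos(\pi b_j(t)/(2x))$ when $b_j$ leaves $(-x,x)$. This gives

$$\mathbb P\Big(\sup_{[0,t_1]}|b_j|\le x\Big)\ge e^{-\pi^2t_1/(8x^2)}\qquad(x>0).$$

Taking $x=\eta(\gamma_j\Sigma)^{-1/2}$ and multiplying over $j$, we obtain

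$$\mathbb P\Big(\sup_{[0,t_1]}\|W\|_{\mathbb H^1}\le\eta\Big)\ge\exp\{-\pi^2\Sigma^2t_1/(8\eta^2)\}.$$

Write $e=Gh$. The ball is symmetric, so the Cameron–Martin formula and Jensen's inequality show that shifting it by $\mu te$ multiplies its probability by at least $\exp\{-\mu^2t_1\|h\|_{\mathbb U}^2/2\}$. ∎

### 2.4 Main results

For $\sigma\le3$ and $\hat c>0$, set

$$\mathfrak M(\sigma,\hat c)=\mathbb E\exp\Big\{\hat c\int_0^T\|v(t)\|_{\mathbb H^\sigma}^2\,dt\Big\}.$$

**Theorem 2.2.** *Assume (A), and suppose that the range of $G$ contains $k^\perp\cos(k\cdot x+\vartheta)$ for some $k\in\mathbb Z^2\setminus\{0\}$ and $\vartheta\in\mathbb R$. There are constants $C,R_0$, independent of $v_0$ and depending on $f$ only through $F$, such that for $R\ge R_0$,*

$$\mathbb P\big(\|v\|_{L^2(0,T;\mathbb H^3)}\ge R\big)\ge e^{-CR^{16/9}},\qquad\mathbb P\big(\|v(T)\|_{\mathbb H^3}\ge R\big)\ge e^{-CR^{8/5}}.$$

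*Moreover, $\mathfrak M(\sigma,\hat c)=\infty$ for every $\hat c>0$ and every $\sigma\in(17/6,3]$.*

From now on $e=(\cos x_2,0)$. We call a field $u$ *symmetric* if $u_1$ is even and $u_2$ is odd in $x_2$. Such fields describe two-dimensional flows in the channel $0<x_2<\pi$ with free-slip walls.

**Theorem 2.3.** *Assume (A) and $f=0$.*

*(i) Suppose that $v_0$ and all elements of the range of $G$ are symmetric, and that this range contains $e$. Then, for large $R$,*

$$\mathbb P\big(\|v\|_{L^2(0,T;\mathbb H^3)}\ge R\big)\ge e^{-CR^{4/3}}.$$

*Moreover, $\mathfrak M(\sigma,\hat c)=\infty$ for all $\hat c>0$ if $5/2<\sigma\le3$, and for all large $\hat c$ if $\sigma=5/2$.*

*(ii) Suppose that $v_0=0$ and $W=b\,e$ for a standard real Brownian motion $b$. Then, in addition, for large $R$,*

$$\mathbb P\Big(\sup_{[0,T]}\|v\|_{\mathbb H^3}\ge R\Big)\le e^{-cR^{4/3}},$$

*and $\mathfrak M(\sigma,\hat c)<\infty$ for all $\hat c>0$ and $\sigma<5/2$.*

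**Theorem 2.4.** *There is an absolute constant $\varepsilon\in(0,1/4]$ with the following property. Under (A), there are $c,C>0$ such that for all $R\ge1$,*

$$\mathbb P\Big(\sup_{[0,T]}\|v\|_{\mathbb H^{2+\varepsilon}}\ge R\Big)\le Ce^{-cR^3},\qquad\mathbb P\Big(\sup_{[0,T]}\|v\|_{\mathbb H^3}\ge R\Big)\le Ce^{-cR^{3\varepsilon}}.$$

*In particular, $\mathfrak M(2+\varepsilon,\hat c)<\infty$ for all $\hat c>0$, and $v\in L^p(\Omega;L^\infty(0,T;\mathbb H^3))$ for all $p<\infty$.*

Under the hypotheses of Theorem 2.2, the tail of the $\mathbb H^3$-norm thus lies between two stretched exponentials. We determine its exact exponent only in the setting of Theorem 2.3(ii).

## 3 Formation of shear layers and lower bounds

### 3.1 A pathwise estimate

In this subsection the torus has side $2\pi n$, with $n\in\mathbb N$. We fix one path of a solution of (2.3) for which $\|f\|_{L^2(0,T;\mathbb H^1)}\le F$, and we write $s=\sin x_2$.

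Three parameters describe a layer: the strength $\mu$ of the force, the width $\ell$, and the shear rate $m=(\mu\ell)^{1/3}$ at its edge. We suppose that on an interval $I=[t_0,t_0+2m^{-2}]\subset[0,T]$,

$$W(t)-W(t_0)=-\mu(t-t_0)e+\Upsilon z(t),\qquad\|z(t)\|_{\mathbb H^3}\le\mu^{-1}.\tag{3.1}$$

**Proposition 3.1.** *For every sufficiently large $K$ there are $\mu_0,c>0$, depending only on $\nu,\alpha,\beta,n,F,K$, with the following property. Let $\mu\ge\mu_0$, let (3.1) hold, and suppose that either*

*(a) $\ell=K\mu^{-2/3}$; or*

*(b) $\ell=K\mu^{-1}$, $f=0$, and $v_2=z_2=0$ on the lines $\{s=0\}$ throughout $I$.*

*Then, whatever the value of $v(t_0)$,*

$$\|v(t)\|_{\mathbb H^\sigma}\ge c\,m\,\ell^{3/2-\sigma}\qquad\text{for }2\le\sigma\le3,\quad t_0+m^{-2}\le t\le t_0+2m^{-2}.\tag{3.2}$$

*Proof.* We take $K\ge1$, and $\mu$ so large that $\ell\le1$. In both cases $\ell\ge1/\mu$ and $K^{1/3}\le m\le\mu^{1/3}$. The constants in Steps I and II do not depend on $K$ or $\mu$.

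**Step I.** *The reference flow.* Let $g(w)=\nu w+2\beta w^3$. Define $\bar w(x_2)$ and a weight $\rho(x_2)$ by

$$g(\bar w)=\frac{\mu s^3}{\ell^2+s^2},\qquad\rho=\mu^{1/3}(\ell^2+s^2)^{1/6}.$$

The function $\bar w$ is smooth and odd, so it has a periodic primitive $\bar u$ of mean zero. Put $\bar v=(\bar u,0)$ and $\mathsf J=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Then

$$A(\bar v)=\bar w\mathsf J,\qquad S(A(\bar v))=g(\bar w)\mathsf J,\qquad e=\operatorname{div}(s\mathsf J).$$

We have $m\le\rho\le2\mu^{1/3}$ and $|\bar w|\le C\rho$, so that $\|\bar v\|_{W^{1,\infty}}\le C\mu^{1/3}$. Where $|s|\ge\ell$, we also have $|g(\bar w)|\ge c\rho^3\ge c$. Consequently,

$$\rho\le C|\bar w|\ \text{ if }|s|\ge\ell,\qquad\rho\le2m\ \text{ if }|s|<\ell.\tag{3.3}$$

The inequalities $|(g(\bar w))'|\le3\mu s^2/(\ell^2+s^2)$ and $g'\ge c|g|^{2/3}$ give the first of the following bounds. The second follows from the definition of $\bar w$:

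$$|\bar w'|\le C\mu\rho^{-2},\qquad|g(\bar w)-\mu s|\le m^6\rho^{-3}.\tag{3.4}$$

Direct integration shows that

$$\int\rho^{-p}dx_2\le C_p\mu^{-p/3}\quad(0<p<3),\qquad\int\rho^{-p}dx_2\le C_pm^{-p}\ell\quad(p>3).\tag{3.5}$$

Set $d=m^2\ell^{1/2}$, and note that $d\ge\mu^{-1/2}$. From (3.4) and (3.5),

$$\|\bar w'/\rho\|_2\le C\ell^{-1/2},\qquad\|(g(\bar w)-\mu s)/\rho\|_2\le Cd.\tag{3.6}$$

**Step II.** *Relative energy.* Put $y=\bar v+z$, $U=v-y$, $A_U=A(U)$, and

$$\mathcal E=(\Upsilon U,U),\qquad\mathcal D^2=\int(\rho^2+|A_U|^2)|A_U|^2dx.$$

We first claim that

$$\|U\|_{\mathbb H^1}\le\frac{\mathcal D}m,\qquad\|U\|_2+\sup_{x_2}\|U_2(\cdot,x_2)\|_{L^2(dx_1)}\le C\mu^{-1/3}\mathcal D.\tag{3.7}$$

The first bound follows from $\rho\ge m$. The inequalities of Sobolev, Korn and Hölder give

$$\|U\|_2\le C\|A_U\|_{8/7}\le C\|\rho^{-1}\|_{8/3}\,\mathcal D.$$

Since $2\partial_2U_2$ is an entry of $A_U$, the supremum in (3.7) is at most

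$$C\|U\|_2+\int\|A_U(\cdot,x_2)\|_{L^2(dx_1)}dx_2\le C\|U\|_2+C\|\rho^{-1}\|_2\,\mathcal D.$$

The claim now follows from (3.5).

By (2.3) and (3.1), $\Upsilon U$ belongs to $H^1(I;L^2)$, and

$$\tfrac12\mathcal E'+\tfrac12\big(S(A(v))-\mu s\mathsf J,A_U\big)+B(v,v,U)=(f,U).\tag{3.8}$$

*The viscous term.* We split

$$S(A(v))-\mu s\mathsf J=[S(A(y)+A_U)-S(A(y))]+[S(A(y))-S(A(\bar v))]+(g(\bar w)-\mu s)\mathsf J.$$

Recall that $\nu>0$ and $|A(z)|\le C/\mu$. By (2.1), the first bracket, tested with $A_U$, is at least $c\int(\bar w^2+|A_U|^2)|A_U|^2$. The set $\{|s|<\ell\}$ has measure $O(\ell)$, and on it $\rho^2|A_U|^2\le|A_U|^4+Cm^4$. By (3.3), the first bracket therefore contributes at least $c\mathcal D^2-Cd^2$.

The second bracket is pointwise at most $C\rho^2/\mu$, so it contributes at most $C\mu^{-2/3}\mathcal D$ in absolute value. The last term contributes at most $Cd\mathcal D$, by (3.6). Thus

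$$\big(S(A(v))-\mu s\mathsf J,A_U\big)\ge c\mathcal D^2-Cd^2.\tag{3.9}$$

*The convective term.* We have $B(\bar v,\bar v,U)=0$, because $\int U_2\,dx_1=0$ for each $x_2$. Hence

$$B(v,v,U)=B(U,\bar v,U)+B(U,z,U)+B(z,y,U)+B(\bar v,z,U).$$

By (2.6) and the first expression for $B$ in (2.4),

$$|B(U,z,U)|\le C\mathcal D^2/m,\qquad|B(z,y,U)|\le C\mu^{-2/3}\mathcal D.$$

In $B(\bar v,z,U)$ we use the second expression in (2.4), and integrate the term $(z\cdot\nabla)A_U$ by parts. With (3.6), this gives

$$|B(\bar v,z,U)|\le C\mu^{-2/3}\|U\|_{\mathbb H^1}+C\int|z||\bar w'||A_U|\le C(\mu^{-2/3}+\mu^{-1}\ell^{-1/2})\mathcal D\le Cd\mathcal D.$$

Finally, (2.5) and (3.7) yield

$$|B(U,\bar v,U)|\le C\mu^{1/3}\|U\|_2^2+C\mathcal D\|U\|_{\mathbb H^1}+C\mathcal N\le C\mathcal D^2/m+C\mathcal N,$$

where

$$\mathcal N=\int|U_2||\bar w'||A_U|\,dx.$$

This last term measures transport across the layer, and it dictates the choice of $\ell$. In case (a), (3.6) and (3.7) give

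$$\mathcal N\le C\mu^{-1/3}\ell^{-1/2}\mathcal D^2=CK^{-1/2}\mathcal D^2.$$

In case (b), $U_2$ vanishes where $s=0$. Also $|\bar w'|\le C\rho/|s|$, by (3.4) and $\rho^3\ge\mu|s|$. Hardy's inequality in $x_2$ gives

$$\mathcal N\le C\|U_2/s\|_2\,\mathcal D\le C\|\partial_2U_2\|_2\,\mathcal D\le C\mathcal D^2/m.$$

Since $m\ge K^{1/3}$, all these multiples of $\mathcal D^2$ are absorbed by (3.9) when $K$ is large. By (3.7), $|(f,U)|\le C\mu^{-1/3}\|f\|_2\mathcal D$. Young's inequality turns (3.8) into

$$\mathcal E'+c\mathcal D^2\le Cm^4\ell+C\mu^{-2/3}\|f\|_2^2.\tag{3.10}$$

**Step III.** *Loss of memory.* By Hölder's inequality and (3.5),

$$\mathcal E\le C\|A_U\|_2^2\le C\|\rho A_U\|_2\|A_U\|_4\|\rho^{-1}\|_4\le C\mathcal D^{3/2}\ell^{1/4}m^{-1}.$$

Define $X(\theta)=\mathcal E(t_0+m^{-2}\theta)/(m^2\ell)$ for $0\le\theta\le2$. Then (3.10) becomes

$$X'+cX^{4/3}\le\varphi,\qquad\varphi\ge0,\qquad\int_0^2\varphi\,d\theta\le C(1+F^2).$$

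Here we used $\mu^{-2/3}\le m^2\ell$ in case (a), and $f=0$ in case (b).

The function $Y=X-\int_0^\theta\varphi$ satisfies $Y'\le-cY_+^{4/3}$. Hence $Y(\theta)\le(3/(c\theta))^3$, regardless of $Y(0)$, and $X\le C$ on $[1,2]$. Since $\|A(z)\|_2\le C/\mu$, it follows that on the second half of $I$,

$$\|A(v(t))-\bar w\mathsf J\|_2\le C_1m\ell^{1/2}.\tag{3.11}$$

**Step IV.** *Detection of the layer.* Let $h=(0,N\ell)$, with $N$ to be chosen. Note that $\mu|h|\ge N$. As $N\to\infty$ and $|h|\to0$, the definition of $\bar w$ gives

$$(\mu|h|)^{-1/3}\bar w(|h|\eta)\longrightarrow\Big(\frac{\eta}{2\beta}\Big)^{1/3}\qquad\text{uniformly for }1\le\eta\le4.$$

The limit is strictly concave. Integrating over $2|h|\le x_2\le3|h|$, we find, for large $N$ and small $|h|$,

$$\|\delta_h^2\bar w\|_2\ge c(\mu|h|)^{1/3}|h|^{1/2}=cN^{5/6}m\ell^{1/2}.$$

Fix a large $N$ with $cN^{5/6}\ge4C_1+1$. Then choose $\mu_0$ so that $|h|$ is small enough. By (3.11) and Plancherel's theorem,

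$$m\ell^{1/2}\le\|\delta_h^2A(v(t))\|_2\le C|h|^{\sigma-1}\|v(t)\|_{\mathbb H^\sigma},\qquad2\le\sigma\le3.$$

This is (3.2). ∎

### 3.2 Proof of Theorem 2.2

Equation (1.1) is invariant under translations and rotations. These, together with the dilation by $\kappa=|k|$, turn the given mode into a nonzero multiple of $e$. The original fields have periods $2\pi k$ and $2\pi k^\perp$, so the transformed fields live on a square torus of side $2\pi|k|^2$. Sobolev norms change by constant factors.

Apply Proposition 3.1(a) with $K$ fixed, $\mu$ large and $t_0=T-2m^{-2}$. Here $m=K^{1/3}\mu^{1/9}$. We have $\|z\|_{\mathbb H^3}\le C\|\Upsilon z\|_{\mathbb H^1}$. Therefore Lemma 2.1, with $\eta=c/\mu$, shows that (3.1) holds with probability at least

$$\exp(-C\mu^2m^{-2})\ge\exp(-C\mu^{16/9}).$$

On this event, (3.2) gives

$$\|v(T)\|_{\mathbb H^3}\ge c\mu^{10/9},\qquad\int_0^T\|v\|_{\mathbb H^\sigma}^2dt\ge c\ell^{3-2\sigma}\ge c\mu^{(4\sigma-6)/3}.$$

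The two tail bounds follow by choosing $\mu$ proportional to $R$ and to $R^{9/10}$, respectively. Furthermore,

$$\mathfrak M(\sigma,\hat c)\ge\exp\{c\hat c\,\mu^{(4\sigma-6)/3}-C\mu^{16/9}\}.$$

If $\sigma>17/6$, the right-hand side tends to infinity with $\mu$. ∎

### 3.3 Proof of Theorem 2.3(i)

The equation is invariant under reflection in the line $x_2=0$. By uniqueness, $v$ is symmetric. The field $z$ defined by (3.1) is symmetric as well, so $v_2=z_2=0$ for $x_2\in\pi\mathbb Z$.

Apply Proposition 3.1(b) with $t_0=0$, taking $K$ so large that $2m^{-2}=2K^{-2/3}\le T$. By Lemma 2.1, with probability at least $e^{-C\mu^2}$,

$$\int_0^T\|v\|_{\mathbb H^\sigma}^2dt\ge c\mu^{2\sigma-3},\qquad2\le\sigma\le3.$$

For $\sigma=3$, choosing $\mu$ proportional to $R^{2/3}$ gives the tail bound. The assertions on $\mathfrak M$ follow by letting $\mu\to\infty$ in

$$\mathfrak M(\sigma,\hat c)\ge\exp\{c\hat c\,\mu^{2\sigma-3}-C\mu^2\}.\qquad∎$$

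## 4 Optimality of the exponents

This section proves Theorem 2.3(ii). We write $y=x_2$ and $s=\sin y$, and keep $g(w)=\nu w+2\beta w^3$.

By uniqueness, the solution is symmetric and independent of $x_1$. Thus $v=(u(t,y),0)$, where $u$ is even with mean zero, and $w=u_y$ is odd. The convective term in (2.3) vanishes. Integrating the equation from $0$ to $y$ gives

$$\alpha w(t,y)+\int_0^tg(w(t',y))\,dt'=-b(t)s+\int_0^yu(t,y')\,dy'.\tag{4.1}$$

**Step I.** *Decomposition of the noise.* Borell's inequality [3] has the following consequence. If a closed set $\mathcal B$ of paths has Wiener measure at least $1/2$, and $\mathcal K$ is the Cameron–Martin unit ball, then $\mathcal B+\lambda\mathcal K$ has measure at least $1-e^{-\lambda^2/2}$.

Take for $\mathcal B$ a large ball in $C([0,T])$, and let $\lambda\ge2$. With at least this probability,

$$b=b_1+b_2,\qquad b_1(0)=0,\qquad\|\dot b_1\|_{L^2(0,T)}\le\lambda,\qquad\sup_{[0,T]}|b_2|\le C.$$

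We work on this event.

**Step II.** *Size of the shear rate.* Put $U=v-b_2e/(1+\alpha)$ and $\mathcal E=(\Upsilon U,U)$. Then $\partial_t\Upsilon U=\operatorname{div}S(A(v))+\dot b_1e$. Testing with $U$ and using $\|A(U)\|_4^4\ge c\mathcal E^2$, we get

$$\mathcal E'+c\mathcal E^2\le C+C|\dot b_1|\mathcal E^{1/2}.$$

Multiplication by $\mathcal E$ and Young's inequality give $(\mathcal E^2)'\le C+C\dot b_1^2$. Therefore $\mathcal E\le C\lambda$, and the one-dimensional Sobolev inequality gives $|u|\le C\lambda^{1/2}$.

Write the right-hand side of (4.1) as $-b_1s+\chi$, where $\chi=-b_2s+\int_0^yu$. The function $\chi$ vanishes for $y\in\pi\mathbb Z$. Hence

$$|\chi_y|\le C\lambda^{1/2},\qquad|\chi|\le C\lambda^{1/2}|s|.\tag{4.2}$$

Fix $y$. The function $\tilde w=w-\chi/\alpha$ starts at zero and solves $\alpha\partial_t\tilde w=-g(w)-\dot b_1s$. Whenever $|\tilde w|>2\alpha^{-1}\sup_t|\chi|$, we have $w/\tilde w\ge1/2$, and so

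$$\partial_t\tilde w^4\le-c\tilde w^6+C|\dot b_1s||\tilde w|^3\le C\dot b_1^2s^2.$$

Together with (4.2), this yields

$$|w|\le C(\lambda|s|)^{1/2}.\tag{4.3}$$

**Step III.** *Derivatives of the shear rate.* For fixed $y$, let $\mathcal LX=\alpha X+\int_0^tg'(w)X\,dt'$. For bounded functions $\Xi,\Theta$ of time,

$$\mathcal LX=\Xi+\int_0^tg'(w)\Theta\,dt'\quad\Longrightarrow\quad\sup_t|X|\le\frac2\alpha\sup_t|\Xi|+\sup_t|\Theta|.\tag{4.4}$$

Indeed, $\tilde X=X-\Xi/\alpha$ starts at zero and solves $\alpha\tilde X'=g'(w)(\Theta-\Xi/\alpha-\tilde X)$, with $g'>0$.

Differentiating (4.1) gives $\mathcal Lw_y=-b_1\cos y+\chi_y$. By (4.4), $|w_y|\le C\lambda$. Equation (4.1) itself can be written as

$$\mathcal Lw=-b_1s+\chi+4\beta\int_0^tw^3dt'.$$

We combine the two identities so that $b_1$ cancels:

$$\mathcal L(sw_y-w\cos y)=s\chi_y-\chi\cos y-4\beta\cos y\int_0^tw^3dt'.$$

Since $4\beta|w|^3\le g'(w)|w|$, estimates (4.2)–(4.4) give $|sw_y|\le C(\lambda|s|)^{1/2}$. The two bounds for $w_y$ together say that

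$$w_y^2\le\frac{C\lambda^2}{1+\lambda|s|}.$$

A second differentiation of (4.1) gives, almost everywhere,

$$\mathcal Lw_{yy}=bs+w-\int_0^tg''(w)w_y^2\,dt'.$$

As $|g''|\le Cg'$, another application of (4.4) shows that $|w_{yy}|\le C\lambda^2/(1+\lambda|s|)$.

**Step IV.** *Conclusion.* Integration in $y$ gives $\|v\|_{\mathbb H^2}^2\le C\lambda\log\lambda$ and $\|v\|_{\mathbb H^3}^2\le C\lambda^3$ on $[0,T]$. By interpolation,

$$\mathbb P\Big(\sup_{[0,T]}\|v\|_{\mathbb H^\sigma}^2>C\lambda^{2\sigma-3}(\log\lambda)^{3-\sigma}\Big)\le e^{-\lambda^2/2},\qquad2\le\sigma\le3.$$

For $\sigma=3$ this is the asserted tail bound. For $2\le\sigma<5/2$ the threshold is $o(\lambda^2)$, so $\mathfrak M(\sigma,\hat c)<\infty$ for every $\hat c$. Smaller $\sigma$ follow by monotonicity of the norms. ∎

## 5 Upper bounds for general noise

The energy estimate in $\mathbb H^3$ produces the term $\|\nabla A(v)\|_4^4$. An $\mathbb H^2$-bound controls this term only at the price of an exponential Gronwall factor, whereas a bound in $\mathbb H^{2+\varepsilon}$ leads to a polynomial estimate. We therefore work at this intermediate level.

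### 5.1 The viscous term

We need a Stroock–Varopoulos type inequality of order slightly above two. Some restriction on the order is necessary, since positivity fails at order four [11], and we do not try to optimize it. Step I below is a vector-valued form of a case of Mironescu's theorem [13], proved by Hedberg's maximal function argument [9]. Step III is a hole-filling argument. Define

$$\mathcal Q(a)=\int_{\mathbb R^2}\frac{\|\delta_ha\|_4^4}{|h|^{4+2\varepsilon}}\,dh.$$

**Lemma 5.1.** *There is an absolute constant $\varepsilon\in(0,1/4]$ such that, for all $a\in H^2(\mathbb T^2;\mathbb R^{2\times2})$,*

$$\mathcal Q(a)+\|V(a)\|_{\mathbb H^{1+\varepsilon}}^2\le C\big(\Lambda^{1+\varepsilon}a,\Lambda^{1+\varepsilon}\tau(a)\big).$$

*Proof.* By density and Fatou's lemma, it suffices to treat smooth functions. In Steps I and II, $a$ is a smooth function on $[0,1]$ and the constants are absolute.

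**Step I.** We claim that

$$J(a):=\int_0^1\!\!\int_0^1\frac{|a(x)-a(y)|^4}{|x-y|^3}\,dx\,dy\le C\int_0^1|a|^2|a'|^2dx.\tag{5.1}$$

Let $\mathcal M$ be the Hardy–Littlewood maximal function of $|(V(a))'|\mathbf 1_{[0,1]}$. By symmetry, we may restrict to pairs with $|a(y)|\le|a(x)|$. For these, (2.2) gives

$$|a(x)-a(y)|\le C\min\Big\{|a(x)|,\ \frac{|x-y|\,\mathcal M(x)}{|a(x)|}\Big\}.$$

Splitting the integral in $y$ at $|x-y|=|a(x)|^2/\mathcal M(x)$ bounds it by $C\mathcal M(x)^2$. The maximal theorem in $L^2$ proves (5.1).

**Step II.** Let $o$ be the diameter of $a([0,1])$, and let $\Delta a=a(1)-a(0)$. We claim that

$$X(a):=\int_0^1(a'-\Delta a)\cdot(\tau(a))'\,dx\ge cJ(a)-Co^4.\tag{5.2}$$

Put $a_*=\max|a|$. If $o\ge a_*/2$, the term containing $\Delta a$ is $O(o^4)$. The claim then follows from (2.1) and (5.1).

If $o<a_*/2$, then $|a|\ge a_*/2$. Set $u(x)=a(x)-a(0)-x\Delta a$, so that $|u|\le a_*$ and $\int u'=0$. Then

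$$
\begin{aligned}
X(a)&=\int u'\cdot\tau'(a)u'+\int u'\cdot\big[\tau'(a)-\tau'(a(0))\big]\Delta a\\
&\ge\tfrac14a_*^2\|u'\|_2^2-Ca_*o^2\|u'\|_2\ \ge\ \tfrac18a_*^2\|u'\|_2^2-Co^4.
\end{aligned}
$$

Applying (5.1) to $u$ gives $J(a)\le CJ(u)+Co^4\le Ca_*^2\|u'\|_2^2+Co^4$. This proves (5.2).

The embedding $W^{3/8,4}(0,1)\subset C([0,1])$ also gives

$$o^4\le C\int_0^1\!\!\int_0^1\frac{|a(x)-a(y)|^4}{|x-y|^{5/2}}\,dx\,dy.\tag{5.3}$$

**Step III.** Return to a smooth function $a$ on $\mathbb T^2$. Apply (5.2) and (5.3) to $t\mapsto a(x+th)$, and integrate in $x$:

$$(h\cdot\nabla a,h\cdot\nabla\tau(a))-(\delta_ha,\delta_h\tau(a))\ge c\int_0^{1/2}\|\delta_{th}a\|_4^4\frac{dt}{t^3}-C\int_0^1\|\delta_{th}a\|_4^4\frac{dt}{t^{5/2}}.$$

Now integrate against $|h|^{-4-2\varepsilon}dh$. On the left, the Fourier symbol is

$$\int_{\mathbb R^2}\frac{(h\cdot k)^2-|e^{ih\cdot k}-1|^2}{|h|^{4+2\varepsilon}}\,dh=c_\varepsilon|k|^{2+2\varepsilon},\qquad0<c_\varepsilon<\infty.$$

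On the right, $\int\|\delta_{th}a\|_4^4|h|^{-4-2\varepsilon}dh=t^{2+2\varepsilon}\mathcal Q(a)$, which is finite. We obtain

$$c_\varepsilon\big(\Lambda^{1+\varepsilon}a,\Lambda^{1+\varepsilon}\tau(a)\big)\ge\Big(\frac{c\,2^{-2\varepsilon}}{2\varepsilon}-2C\Big)\mathcal Q(a).$$

Fix $\varepsilon\le1/4$ so small that the bracket is positive. This proves the bound for $\mathcal Q(a)$.

**Step IV.** Let $D_h=|\delta_ha|+|\delta_{-h}a|$. Taylor's formula and (2.2) give

$$\delta_h^2\tau(a)=\tau'(a)\delta_h^2a+O(|a|D_h^2+D_h^3),\qquad\delta_h^2V(a)=V'(a)\delta_h^2a+O(D_h^2).$$

Since $|\delta_h^2a|\le D_h$, inequality (2.1) and Young's inequality imply

$$|\delta_h^2V(a)|^2\le C\,\delta_h^2a\cdot\delta_h^2\tau(a)+C'D_h^4.$$

Integrating in $x$ and against $|h|^{-4-2\varepsilon}dh$, we find

$$\|V(a)\|_{\mathbb H^{1+\varepsilon}}^2\le C\big(\Lambda^{1+\varepsilon}a,\Lambda^{1+\varepsilon}\tau(a)\big)+C\mathcal Q(a).$$

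Step III completes the proof. ∎

From now on $\varepsilon$ is fixed. For $a$ of mean zero we also have

$$\|a\|_4^4+\|a\|_{\mathbb H^{2\varepsilon}}^4\le C\mathcal Q(a).\tag{5.4}$$

For the first term, observe that $-a$ is the average of $\delta_ha$ over $h\in[-\pi,\pi]^2$. For the second, Cauchy–Schwarz gives

$$\|a\|_{\mathbb H^{2\varepsilon}}^2\le C\int_{|h|\le1}\frac{\|\delta_ha\|_2^2}{|h|^{2+4\varepsilon}}\,dh\le C\mathcal Q(a)^{1/2}\Big(\int_{|h|\le1}|h|^{-6\varepsilon}dh\Big)^{1/2}.$$

### 5.2 The convective term

**Lemma 5.2.** *For $v\in\mathbb H^3$ and $A=A(v)$,*

$$|B(v,v,\Lambda^{2\varepsilon}\Upsilon v)|\le C\|\Upsilon v\|_{\mathbb H^\varepsilon}\big(\mathcal Q(A)+\|V(A)\|_{\mathbb H^{1+\varepsilon}}^2\big)^{1/2}.$$

*Proof.* Let $P_\kappa=\kappa(\kappa-\Delta)^{-1}$. In Fourier variables one checks that

$$\Lambda^{2\varepsilon}=c\int_0^\infty(1-P_\kappa)\kappa^{\varepsilon-1}d\kappa,\qquad\int_0^\infty\|(1-P_\kappa)u\|_2^2\,\kappa^{\varepsilon-1}d\kappa=c'\|u\|_{\mathbb H^\varepsilon}^2.\tag{5.5}$$

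Put $\phi_\kappa=(1-P_\kappa)\Upsilon v$ and $\theta=(\kappa-\Delta)^{-1}q(v)$. Then $\phi_\kappa=-(\nabla\theta)^\perp$, and

$$B(v,v,\phi_\kappa)=-\int(\kappa\theta-\Delta\theta)\,v\cdot\nabla\theta\,dx=-\frac12\int A\nabla\theta\cdot\nabla\theta\,dx.$$

Thus $|B(v,v,\phi_\kappa)|\le\|\phi_\kappa\|_2\,\||A|\phi_\kappa\|_2$. By (5.5) and Cauchy–Schwarz, it remains to prove

$$\int_0^\infty\big\||A|\phi_\kappa\big\|_2^2\,\kappa^{\varepsilon-1}d\kappa\le C\mathcal Q(A)+C\|V(A)\|_{\mathbb H^{1+\varepsilon}}^2.\tag{5.6}$$

The operator $P_\kappa$ is convolution over $\mathbb R^2$ with the Bessel kernel $\Gamma_\kappa$. This kernel is positive, has mass one and first moment $C\kappa^{-1/2}$, and satisfies

$$|\nabla\Gamma_\kappa(h)|\le C\kappa|h|^{-1}e^{-\sqrt\kappa|h|/2}.$$

Write $\phi_\kappa=(1-P_\kappa)v-\alpha\operatorname{div}(1-P_\kappa)A$. For the first part, Korn's inequality gives

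$$\big\||A|(1-P_\kappa)v\big\|_2\le C\min\{1,\kappa^{-1/2}\}\|A\|_4^2.$$

Its contribution to (5.6) is at most $C\mathcal Q(A)$, by (5.4).

For the second part, $\int\nabla\Gamma_\kappa=0$ gives the identity

$$V'(A)\partial_j(1-P_\kappa)A=\partial_j(1-P_\kappa)V(A)+\int\partial_j\Gamma_\kappa(h)\big[\delta_{-h}V(A)-V'(A)\delta_{-h}A\big]dh.$$

We use (2.2), Cauchy–Schwarz and $\|\nabla\Gamma_\kappa\|_1\le C\kappa^{1/2}$ to deduce

$$\big\||A|\nabla(1-P_\kappa)A\big\|_2^2\le C\|(1-P_\kappa)\nabla V(A)\|_2^2+C\kappa^{3/2}\int_{\mathbb R^2}\frac{e^{-\sqrt\kappa|h|/2}}{|h|}\|\delta_hA\|_4^4\,dh.$$

Integrate against $\kappa^{\varepsilon-1}d\kappa$. The first term is handled by (5.5). The second gives $C\mathcal Q(A)$, because

$$\int_0^\infty\kappa^{\varepsilon+1/2}e^{-\sqrt\kappa|h|/2}d\kappa=C|h|^{-3-2\varepsilon}.$$

This proves (5.6). ∎

### 5.3 Proof of Theorem 2.4

**Step I.** *Estimate in $\mathbb H^{2+\varepsilon}$.* Put $A=A(v)$ and $Z=\|\Upsilon v\|_{\mathbb H^\varepsilon}^2$, which is comparable to $\|v\|_{\mathbb H^{2+\varepsilon}}^2$. Almost surely, $\Upsilon v\in L^\infty(0,T;\mathbb H^1)$ and the drift in (2.3) belongs to $L^2(0,T;\mathbb H^0)$. After localization, Itô's formula in the triple $\mathbb H^{2\varepsilon}\subset\mathbb H^\varepsilon\subset\mathbb H^0$ [12, Theorem 4.2.5] gives

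$$dZ+\big(\Lambda^\varepsilon S(A),\Lambda^\varepsilon A\big)dt+\alpha\big(\Lambda^{1+\varepsilon}S(A),\Lambda^{1+\varepsilon}A\big)dt=\big[2(f,\phi)-2B(v,v,\phi)+C_G\big]dt+dM.$$

Here $\phi=\Lambda^{2\varepsilon}\Upsilon v$, $M=2\int(\phi,dW)$, and $C_G$ is the squared Hilbert–Schmidt norm of $G:\mathbb U\to\mathbb H^\varepsilon$.

The first viscous term is a positive multiple of $\int(\delta_hS(A),\delta_hA)|h|^{-2-2\varepsilon}dh$, so it is nonnegative. We apply Lemma 5.1 to the second viscous term and Lemma 5.2 to the convective term. By (5.4), $\|\phi\|_{\mathbb H^{-1}}\le C\mathcal Q(A)^{1/4}$, which controls both $(f,\phi)$ and $M$. Young's inequality gives

$$dZ+c\,\mathcal Q(A)\,dt\le C(1+Z+\|f\|_{\mathbb H^1}^2)\,dt+dM,\qquad d\langle M\rangle\le C\mathcal Q(A)^{1/2}dt.$$

Let $R\ge1$. By the exponential martingale inequality, with probability at least $1-e^{-R^3}$ we have, for all $t\le T$,

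$$M(t)\le\frac R2\langle M\rangle_t+R^2\le c\int_0^t\mathcal Q(A)\,dt'+CR^2,$$

with the same $c$ as above. On this event Gronwall's lemma gives $\sup_{[0,T]}Z\le CR^2$. This proves the first tail bound.

**Step II.** *Estimate in $\mathbb H^3$.* We add the condition $\sup_{[0,T]}\|W\|_{\mathbb H^2}\le R^{3/2}$. By Fernique's theorem, it fails with probability at most $Ce^{-cR^3}$.

The function $\tilde q=q(v)-\operatorname{curl}W$ solves

$$\partial_t\tilde q+v\cdot\nabla\tilde q=\operatorname{curl}\operatorname{div}S(A)+\operatorname{curl}f-v\cdot\nabla\operatorname{curl}W.$$

The right-hand side is in $L^2(0,T;L^2)$, and $v$ is Lipschitz in space and divergence-free. The usual $L^2$ energy identity for transport equations therefore holds for $Y=\|\tilde q\|_2^2$. Also, $\|A\|_{\mathbb H^2}^2\le C(Y+R^3)$.

Pointwise,

$$\Delta\tau(A)\cdot\Delta A\ge|A|^2|\Delta A|^2-C|A||\nabla A|^2|\Delta A|\ge-C|\nabla A|^4.$$

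Consequently,

$$\big(\operatorname{curl}\operatorname{div}S(A),q(v)\big)=-\tfrac12(\nabla S(A),\nabla A)-\tfrac\alpha2(\Delta S(A),\Delta A)\le C\|\nabla A\|_4^4.$$

The embedding $H^{1/2}\subset L^4$, interpolation and Young's inequality give

$$\|\nabla A\|_4^4\le C\|A\|_{\mathbb H^{1+\varepsilon}}^{\frac2{1-\varepsilon}}\|A\|_{\mathbb H^2}^{\frac{2-4\varepsilon}{1-\varepsilon}}\le\|A\|_{\mathbb H^2}^2+CZ^{1/\varepsilon}.$$

Since $H^{1+\varepsilon}\subset L^\infty$, the terms containing the noise satisfy

$$|(\operatorname{curl}\operatorname{div}S(A),\operatorname{curl}W)|\le C(1+Z^{3/2})R^{3/2},\qquad\|v\cdot\nabla\operatorname{curl}W\|_2^2\le CZR^3.$$

As $Z\le CR^2$ and $2/\varepsilon\ge8$, we arrive at

$$Y'\le CY+CR^{2/\varepsilon}+C\|f\|_{\mathbb H^1}^2.$$

Thus $\sup_{[0,T]}\|v\|_{\mathbb H^3}\le CR^{1/\varepsilon}$ outside an event of probability at most $Ce^{-cR^3}$. This is the second tail bound. The moment assertions follow by integrating the tails. ∎

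**Remark 5.3.** Both steps apply to Fourier–Galerkin approximations of (2.3), with constants independent of the truncation. They therefore supply the a priori bounds needed for global existence, without using [10, Subsection 3.1.6].

## 6 Consequences for the control problem

Under the hypotheses of Theorem 2.2, the state does not satisfy (1.2). The results of [10] that assume (1.2) do not apply to such a state, and the proofs that invoke it need a replacement.

Theorem 2.4 provides one at the level of $\mathbb H^1$. Assume (A), and let $\mathfrak m$ be the pathwise solution of the linearized equation

$$\partial_t\Upsilon\mathfrak m+\mathcal P\big[q(\mathfrak m)v^\perp+q(v)\mathfrak m^\perp-\operatorname{div}\big(S'(A(v))A(\mathfrak m)\big)\big]=\mathcal P\psi,\qquad\mathfrak m(0)=0.$$

Testing with $\mathfrak m$ and using (2.1), (2.6) and Gronwall's lemma, we obtain

$$\sup_{[0,T]}\|\mathfrak m\|_{\mathbb H^1}^2\le C\exp\Big\{C\int_0^T\|v\|_{\mathbb H^{2+\varepsilon}}dt\Big\}\int_0^T\|\psi\|_2^2\,dt.$$

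By Theorem 2.4, the exponential factor has moments of every order. Hence $\mathfrak m\in L^2(\Omega;L^\infty(0,T;\mathbb H^1))$ whenever $\psi\in L^p(\Omega;L^2(0,T;L^2))$ with $p>2$. This recovers the integrability stated in [10, Theorem 4.2] for controls satisfying (A).

We neither prove nor disprove the optimality conditions of [10, Theorem 2.5], where the controls may be unbounded. It also remains open whether the exponents $4/3$ and $5/2$ are the exact ones for a general homogeneous noise.
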